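# On the Length of Distribution-Free Globally Robust Confidence Intervals for Regression Slopes

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We will study how short a confidence interval for a regression slope can be if it must keep its level under a fraction $\epsilon$ of arbitrary outliers and leverage points. Nothing is known about the good observations except that their errors are independent of the carriers. For every carrier distribution we find the exact amount of contamination at which bounded length becomes impossible. It is $1/2$ for a carrier that is continuous given the others, and $1-1/\sqrt2$ for a balanced two-sample comparison. For symmetric errors with finite Fisher information and carriers with finite nonsingular covariance, we also find the optimal length to first order as $\epsilon\to0$. Its constant is determined by an optimal transport problem. One interval, valid at every sample size, attains these bounds asymptotically. We do not give a fast algorithm for it.

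## 2 Current state of knowledge

The contamination neighborhood of a distribution $P$ is

$$\mathcal Q_\epsilon(P)=\{(1-\epsilon)P+\epsilon G:\ G\text{ a distribution}\}=\{F:\ F\ge(1-\epsilon)P\}.$$

An interval is globally robust if it covers the parameter of $P$ with the stated probability under every member of this set.

### 2.1 Intervals Based on Bias Bounds

Salibián-Barrera (1998) proposed to center an interval at a robust regression estimate and to widen it by the maximum asymptotic bias. The sampling error is assessed with a fast bootstrap, later developed by Salibián-Barrera and Zamar (2002). The 1998 report conjectures that the bias itself cannot be estimated. It asks for intervals of minimum length, and it wants them to be comparable to the classical ones on clean data.

For location, Huber (1968) and Fraiman, Yohai and Zamar (2001) optimized intervals of the form $T_n\pm q_n$. Adrover, Salibián-Barrera and Zamar (2004) treated simple regression with a slope estimate of breakdown point $1/4$, and Khan (2002) replaced that estimate by the repeated median. These regression intervals rest on bias bounds for particular estimates.

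### 2.2 Distribution-Free and Adaptive Intervals

The closest earlier work is Yohai and Zamar (2004), which extends the robust rank tests of Rieder (1982). They built a globally robust interval for the median of an unknown continuous distribution. They computed its maximum asymptotic length when it is designed for contamination $\epsilon$ and the actual contamination is $\delta$, and they proved it optimal for $\delta=0$. With $\delta=\epsilon$ the length is finite exactly when $\epsilon<1/3$. They left two samples and simple regression for further research.

Luo and Gao (2024) found the order of the optimal length in parametric location families when the contamination fraction is unknown. Diakonikolas, Gao, Kane and Luo (2026) treated a multivariate normal mean. Xie, Gao and Lafferty (2025) obtained regression intervals of length $O(n^{-1/2})$ when the carriers are clean and the contamination is independent of them.

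### 2.3 Ideas Used Below

The set of parameters compatible with a contaminated distribution was studied by Horowitz and Manski (1995). Rudas, Clogg and Lindsay (1994) introduced the largest independent component of a table as an index of fit. Projecting a distribution-free confidence band is a device of Donoho (1988), among others. Lower bounds from intersecting neighborhoods go back to Huber (1964); see also He and Simpson (1993). For the linearization of small neighborhoods see Rieder (1994), and for transport plans with bounded density see Korman and McCann (2015).

## 3 Objectives

We want lower bounds that apply to every distribution-free globally robust interval for a slope, together with an interval that attains them. We ask three questions. For which $\epsilon$ can the length be bounded? How fast must it grow as $\epsilon$ approaches $1/2$? What is its exact constant for small $\epsilon$?

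## 4 Significance

Theorem 2 answers the first question for all carrier and error distributions, one coefficient at a time. It includes the two cases left by Yohai and Zamar. For continuous carriers their threshold $1/3$ rises to $1/2$. For discrete carriers the threshold depends on the square roots of the probabilities of several parallel hyperplanes, whereas the usual breakdown bounds involve a single hyperplane.

Theorem 3 shows that, under conditions on the densities, the optimal length grows like $(1-2\epsilon)^{-2}$.

Theorem 4 measures, for small $\epsilon$ and under the regularity conditions in the abstract, how far intervals based on bias bounds can be improved. In the worst case our interval matches the best conceivable bias bound to first order, although it does not know the model. On clean data it can be shorter. At the normal model the ratio is $2/\pi$, and no valid interval does better.

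## 5 Approach

We observe $n$ independent vectors $(\mathbf x_i,y_i)\in\mathbb R^p\times\mathbb R$ with distribution $F$ and empirical distribution $F_n$. The dimension $p$ is fixed. Let $\mathcal P_b$ be the set of distributions under which $y-b'\mathbf x$ is independent of $\mathbf x$. The intercept is part of the error. Unlike the 1998 report, we do not require the errors in $\mathcal P_b$ to be symmetric.

Fix a vector $a\ne0$, a level $0<\alpha<1/2$, and $0\le\delta\le\epsilon<1/2$. An interval $I_n$ is *valid* if

$$\Pr\nolimits_F(a'b\in I_n)\ge1-\alpha\qquad\text{for all }b,\ Q\in\mathcal P_b,\ F\in\mathcal Q_\epsilon(Q). \tag{1}$$

Let $\mathcal C$ be the class of intersections of at most $2p+2$ open or closed half-spaces of $\mathbb R^{p+1}$. For $s\ge0$ put

$$\Theta_s(F)=\{b:\ \text{some }Q\in\mathcal P_b\text{ has }(1-\epsilon)Q(C)\le F(C)+s\text{ for all }C\in\mathcal C\}. \tag{2}$$

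We call such a $Q$ a *witness* for $b$. The width of a set $B\subset\mathbb R^p$ is $\ell(B)=\sup_{b_1,b_2\in B}a'(b_1-b_2)$.

Let $P\in\mathcal P_\beta$ be the distribution of the good observations, with carrier distribution $K$ and error $e=y-\beta'\mathbf x$. Expectations without a subscript refer to $P$. Our object of study is

$$L_s(\epsilon,\delta)=\sup\{\ell(\Theta_s(F)):\ F\in\mathcal Q_\delta(P)\}.$$

The class $\mathcal C$ is affine invariant, so in the proofs we take $\beta=0$.

### 5.1 A Lower Bound and an Interval

We first show, by standard arguments, that $L_0$ is the optimal maximum length.

**Lemma 1** *If $b_k\in\Theta_{s_k}(F)$, $s_k\to0$ and $b_k\to b$, then $F\in\mathcal Q_\epsilon(Q)$ for some $Q\in\mathcal P_b$. In particular, $\Theta_0(F)$ is exactly the set of slopes compatible with $F$.*

Proof of lemma 1: Applying (2) to half-spaces shows that the witnesses $Q_k$ are tight. Pass to a subsequence with weak limit $Q$. The laws of $(\mathbf x,y-b_k'\mathbf x)$ under $Q_k$ are products, and they converge to the law of $(\mathbf x,y-b'\mathbf x)$ under $Q$. Hence $Q\in\mathcal P_b$.

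For an open box $C$ we have $(1-\epsilon)Q(C)\le\liminf(1-\epsilon)Q_k(C)\le F(C)$. The inequality passes to half-open boxes by decreasing limits, and then to all Borel sets. ∎

We will often use the following consequence.

> (∗) Let $Q_j\in\mathcal P_{b_j}$ for finitely many $j$. If the maximum of the measures $(1-\delta)P$ and $(1-\epsilon)Q_j$ has mass at most one, then some $F\in\mathcal Q_\delta(P)$ has $\beta$ and all the $b_j$ in $\Theta_0(F)$.

Indeed, any probability above that maximum will do.

The class $\mathcal C$ has finite Vapnik–Chervonenkis dimension. Hence $\Delta_n=\sup_{\mathcal C}|F_n-F|$ tends to zero almost surely, and $E_F\Delta_n\le A_p/\sqrt n$ for a constant $A_p$ that does not depend on $F$ (Devroye and Lugosi, 2001). By the bounded differences inequality,

$$\Pr\nolimits_F(\Delta_n\le s_n)\ge1-\alpha,\qquad s_n=\frac{A_p+\sqrt{\log(1/\alpha)/2}}{\sqrt n}.$$

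Our interval $\hat I_n$ is the closed convex hull of $\{a'b:\ b\in\Theta_{s_n}(F_n)\}$. Its endpoints are universally measurable, because (2) need only be checked on the countable subclass of $\mathcal C$ with rational coefficients.

**Theorem 1** *Let $\Theta_0(F)$ be nonempty.*

1. *If $I_n$ is valid and $b_1,b_2\in\Theta_0(F)$, then $\Pr_F(|I_n|\ge a'(b_1-b_2))\ge1-2\alpha$ for every $n$.*
2. *$\hat I_n$ is valid, and $\Pr_F\big(|\hat I_n|\le\ell(\Theta_{2s_n}(F))\big)\ge1-\alpha$ for every $n$.*
3. *If $\Theta_s(F)$ is bounded for some $s>0$, then $\limsup|\hat I_n|\le\ell(\Theta_0(F))$ almost surely.*

Proof of theorem 1:

1. By Lemma 1 and (1), each of $a'b_1$ and $a'b_2$ is covered with probability at least $1-\alpha$.
2. When $\Delta_n\le s_n$ we have $\Theta_0(F)\subset\Theta_{s_n}(F_n)\subset\Theta_{2s_n}(F)$.
3. We always have $\Theta_{s_n}(F_n)\subset\Theta_{s_n+\Delta_n}(F)$. By compactness and Lemma 1, $\ell(\Theta_s(F))\downarrow\ell(\Theta_0(F))$ as $s\downarrow0$. ∎

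Thus lower bounds on $L_0$ apply to every valid interval, and upper bounds on $L_s$ apply to $\hat I_n$ once $2s_n\le s$.

### 5.2 The Breakdown Point of the Length

For $v\in\mathbb R^p$, let $k_1\ge k_2\ge\cdots$ be the masses of the atoms of $v'\mathbf x$ under $K$, completed with zeros. Define

$$H_v(\epsilon,\delta)=\max\Big\{\sum_i\min\{(1-\delta)k_i,\ (1-\epsilon)q_i^2\}:\ q_i\ge0,\ \sum_iq_i\le1\Big\}.$$

Nothing is gained by taking $q_i$ above $\sqrt{(1-\delta)k_i/(1-\epsilon)}$. The maximum is attained by raising $q_1,q_2,\dots$ in turn to these limits until their sum reaches one, since the resulting sequence weakly majorizes every other choice within the limits.

In particular $H_v(\epsilon,\epsilon)=(1-\epsilon)\kappa(v)$, where

$$\kappa(v)=k_1+\dots+k_r+\big(1-\sqrt{k_1}-\dots-\sqrt{k_r}\big)^2$$

and $r$ is the largest index with $\sqrt{k_1}+\dots+\sqrt{k_r}\le1$. If $\sum_i\sqrt{k_i}\le1$, then $\kappa(v)=\sum_ik_i$ instead.

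**Theorem 2** *Let $P\in\mathcal P_\beta$ be arbitrary.*

1. *If $H_v(\epsilon,\delta)\ge1-\epsilon-\delta$ for some $v$ with $a'v\ne0$, then $L_0(\epsilon,\delta)=\infty$.*
2. *Otherwise $L_s(\epsilon,\delta)<\infty$ for some $s>0$.*

*Consequently, for $\delta=\epsilon$, the highest breakdown point of the length of a valid interval is*

$$\epsilon^*=\frac{1-\kappa}{2-\kappa},\qquad\kappa=\sup_{a'v\ne0}\kappa(v), \tag{3}$$

*and $\hat I_n$ attains it.*

Proof of theorem 2:

**1.** Let $c_i$ be the atoms of $v'\mathbf x$. There is at least one, because $H_v>0$. Take optimal weights $q_i$ carried by the atoms, and scale them up so that they add to one. For $\rho>0$, let $Q\in\mathcal P_{\rho v}$ have carrier and error distributions

$$\sum_iq_i\,K(\,\cdot\mid v'\mathbf x=c_i)\qquad\text{and}\qquad\sum_iq_i\,\mathcal L(e-\rho c_i).$$

When the same index is drawn in both mixtures, the shifts cancel. Hence

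$$Q\ge\sum_iq_i^2\,P(\,\cdot\mid v'\mathbf x=c_i).$$

The minimum of $(1-\epsilon)Q$ and $(1-\delta)P$ therefore has mass at least $H_v$. Their maximum has mass at most $2-\epsilon-\delta-H_v\le1$. By (∗), $L_0\ge\rho|a'v|$ for every $\rho$.

**2.** Suppose that $L_s=\infty$ for every $s>0$. Then there are $s_k\to0$, $F_k\in\mathcal Q_\delta(P)$ and $b_k\in\Theta_{s_k}(F_k)$, with witnesses $Q_k$, such that $|a'b_k|\to\infty$. We will produce a vector $v$ as in part 1.

*The direction.* Along a subsequence there is a subspace $V$ such that $b_k'z$ is bounded for $z\in V$ and $|b_k'z|\to\infty$ for $z\notin V$. To see this, start with $V=\mathbb R^p$. If the projections of the $b_k$ on $V$ are unbounded, take a subsequence along which their norms diverge and their directions converge to some $u$, and replace $V$ by $V\cap u^\perp$. This stops after at most $p$ steps.

Since $a\notin V$, there is $v\perp V$ with $a'v\ne0$. Let $\mathbf x,\tilde{\mathbf x}$ be independent with law $K$. By dominated convergence, for every fixed $D$,

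$$\omega_k=\Pr\big(|b_k'(\mathbf x-\tilde{\mathbf x})|\le D,\ v'\mathbf x\ne v'\tilde{\mathbf x}\big)\to0. \tag{4}$$

*The witness near the good data.* Put $X=b_k'\mathbf x$ and $Y=X-y$. These variables are independent under $Q_k$. Fix $\eta>0$, choose $R$ with $P(|y|>R)\le\eta$, and let $N=(2R+2)/\eta$.

For an integer $l$, call $[l,l+1)$ heavy if $X$ falls in it with $Q_k$-probability above $1/N$. There are at most $N$ heavy intervals. At most $2R+2$ unit intervals meet $[Y-R,Y+R]$, so conditioning on $Y$ gives

$$Q_k(|y|\le R,\ X\text{ in no heavy interval})\le\eta. \tag{5}$$

Enlarge each heavy interval by $R$ on both sides, and let the $U_j$ be the components of the union. They are at most $N$ disjoint intervals, each of length at most $D=N(2R+1)$. Set

$$p_j=P(X\in U_j),\qquad q_j^2=Q_k(X\in U_j)\,Q_k(Y\in U_j).$$

The Cauchy–Schwarz inequality gives $\sum_jq_j\le1$.

Let $J=\{j:(1-\delta)p_j\le(1-\epsilon)q_j^2\}$ and

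$$B=\{|y|>R\}\cup\bigcup_{j\in J}\{|y|\le R,\ X\in U_j\}.$$

This is a disjoint union of at most $N+2$ members of $\mathcal C$, so

$$(1-\epsilon)Q_k(B)\le\delta+\eta+(1-\delta)\sum_{j\in J}p_j+(N+2)s_k.$$

If $|y|\le R$ and $X$ lies in a heavy interval, then $X$ and $Y$ lie in the same $U_j$. Together with (5), this gives $Q_k(B^c)\le\eta+\sum_{j\notin J}q_j^2$. Combining the two bounds,

$$1-\epsilon-\delta\le\sum_j\min\{(1-\delta)p_j,(1-\epsilon)q_j^2\}+2\eta+(N+2)s_k. \tag{6}$$

*From intervals to atoms.* Let $m_j=\max_cP(X\in U_j,\ v'\mathbf x=c)$, attained at $c(j)$. Two independent carriers both have $X\in U_j$ with probability $p_j^2$, so (4) gives $p_j^2\le\omega_k+m_jp_j$. It follows that $p_j\le m_j+\sqrt{\omega_k}$.

For each $c$,

$$\sum_{c(j)=c}\min\{(1-\delta)m_j,(1-\epsilon)q_j^2\}\le\min\Big\{(1-\delta)K(v'\mathbf x=c),\ (1-\epsilon)\Big(\sum_{c(j)=c}q_j\Big)^2\Big\}.$$

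The sum in (6) is therefore at most $H_v+N\sqrt{\omega_k}$. Letting $k\to\infty$ and then $\eta\to0$ gives $H_v\ge1-\epsilon-\delta$.

Finally, $(1-\epsilon)\kappa(v)\ge1-2\epsilon$ is equivalent to $\epsilon\ge(1-\kappa(v))/(2-\kappa(v))$. With Theorem 1 this proves (3). ∎

Suppose that $a'\beta$ is the coefficient of a carrier with no atoms given the other carriers. Then $\kappa=0$ and $\epsilon^*=1/2$, however many dummy variables the model contains.

The next table treats a single carrier with equally likely levels. Its last row is the bound obtained from $q=(1,0,\dots)$. That choice corresponds to the usual argument of tilting the fit about one hyperplane (compare Mili and Coakley, 1996).

| Levels | 2 | 3 | 4 | 9 | 100 |
|---|---|---|---|---|---|
| $\epsilon^*$ | $1-1/\sqrt2=0.293$ | 0.328 | 0.333 | 0.400 | 0.474 |
| $(1-k_1)/(2-k_1)$ | 0.333 | 0.400 | 0.429 | 0.471 | 0.497 |

### 5.3 The Length Near Breakdown

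**Theorem 3** *Assume that $v'\mathbf x$ has a density bounded by $A$ for every unit vector $v$, and that $e$ has a density $g$ with $\int\sqrt g<\infty$. There is $c>0$ such that, for all $\epsilon$ close enough to $1/2$,*

$$\frac{c}{(1-2\epsilon)^2}\le L_0(\epsilon,\epsilon)\le\frac{2\|a\|A\,(\int\sqrt g)^2}{(1-2\epsilon)^2}.$$

By Theorem 2, applied to each coordinate, part 3 of Theorem 1 holds here. So the upper bound also applies to $\limsup|\hat I_n|$.

Proof of theorem 3: Write $b=\rho v$ with $\|v\|=1$ and $\rho>0$. Put $X=v'\mathbf x$ and $Y=X-y/\rho$.

*Upper bound.* Let $F\in\mathcal Q_\epsilon(P)\cap\mathcal Q_\epsilon(Q)$ with $Q\in\mathcal P_b$. Then $\min(P,Q)$ has mass at least $1-2\epsilon$, and the same holds for the two laws of $(X,Y)$.

Under $P$ this pair has density at most $A\rho\,g(\rho(X-Y))$. Under $Q$ its law is a product, so its absolutely continuous part has a density $f_1(X)f_2(Y)$ with $\int f_i\le1$. We bound a minimum by a geometric mean and use Young's convolution inequality:

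$$1-2\epsilon\le\iint\sqrt{f_1(X)f_2(Y)\,A\rho\,g(\rho(X-Y))}\,dX\,dY\le\sqrt{A/\rho}\int\sqrt g.$$

This bounds $\rho=\|b\|$ as required.

*Lower bound.* Take $v=a/\|a\|$. There is $c_1>0$ such that for each $\rho\ge1$ some interval $U$ of length $\rho^{-1/2}$ has $K(X\in U)\ge c_1\rho^{-1/2}$. Under $Q$, let $\mathbf x$ have law $K(\,\cdot\mid X\in U)$, and let $Y$ be independent of it and uniform on the concentric interval three times as long. Then $Q\in\mathcal P_b$.

With respect to $K(d\mathbf x)\,dY$, the density of $Q$ is at least $\rho/(3A)$ on $\{X\in U,\ |X-Y|\le\rho^{-1/2}\}$. The density of $P$ is $\rho\,g(\rho(X-Y))$. For large $\rho$, the mass of $\min(P,Q)$ is thus at least

$$c_1\rho^{-1/2}\int_{-\sqrt\rho}^{\sqrt\rho}\min\{g,1/(3A)\}\ \ge\ c_2\,\rho^{-1/2}.$$

Choose $\rho$ with $c_2\rho^{-1/2}=2(1-2\epsilon)$. Then (∗) gives $L_0\ge\rho\|a\|$. ∎

### 5.4 The Length for Small Contamination

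In this section the good data satisfy the following condition. The interval $\hat I_n$ does not use it.

**(R)** The carriers have a finite nonsingular covariance matrix $\Sigma$. The error has an even, absolutely continuous density $g$, and its score $\psi=-g'/g$ has $\mathcal I=E\psi(e)^2<\infty$.

Under (R), $g'$ is integrable and $\sqrt g$ is absolutely continuous with derivative in $L^2$. Continuity of translation in $L^1$ and dominated convergence give

$$E\int|g(r+b'\mathbf x)-g(r)-b'\mathbf x\,g'(r)|\,dr=o(\|b\|). \tag{7}$$

Let $\mathcal W$ be the set of functions $w(\mathbf x,e)\ge0$ such that

$$w(\mathbf x,e)+w(\mathbf x,-e)\le1,\qquad E(w\mid\mathbf x)=E(w\mid e)=\bar w \tag{8}$$

for a constant $\bar w$. Necessarily $\bar w\le1/2$. If $\bar w>0$, then $w/\bar w$ is the bounded density of a coupling of $\mathbf x$ and $e$. For $0\le\lambda\le1$ define

$$N_\lambda(t)=\sup_{w\in\mathcal W,\ \bar w>0}\ \frac{2E[w\ t'\mathbf x\ \psi(e)]}{2\bar w+\lambda(1-2\bar w)}. \tag{9}$$

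**Theorem 4** *Assume (R).*

1. *Each $N_\lambda$ is a norm, and $N_1\le N_\lambda\le N_0$. Writing $q_Z$ for the quantile function of $Z$,*

$$N_0(t)=\int_0^1q_{t'\mathbf x}(u)\,q_{\psi(e)}(u)\,du,\qquad N_1(t)=E|t'\mathbf x-\operatorname{med}(t'\mathbf x)|\ E|\psi(e)|.$$

2. *If $\epsilon\to0$, $\delta/\epsilon\to\lambda$ and $s/\epsilon\to0$, where $\delta=0$ and $s=0$ are allowed, then*

$$\frac{L_s(\epsilon,\delta)}{2\epsilon}\longrightarrow M_\lambda=\max\{a't:\ N_\lambda(t)\le1\}.$$

By Theorem 1, $\hat I_n$ therefore has the optimal constant whenever $\epsilon\to0$ and $\epsilon\sqrt n\to\infty$. This holds for all $\lambda$ at once, without knowledge of $\delta$.

For the upper bound we need weights that leverage points cannot exploit. Call $w\in\mathcal W$ *simple* if $w(\mathbf x,r)=\sum_i1_{A_i}(\mathbf x)w_i(r)$, where

- the $A_i$ are finitely many boxes that partition $\mathbb R^p$;
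- each $w_i$ is continuous and piecewise linear with finitely many pieces;
- $w_i\equiv\bar w$ when $A_i$ is unbounded; and
- (8) holds at every point.

**Lemma 2** *The supremum in (9) may be restricted to simple weights.*

Proof of lemma 2: Take a finite partition into boxes $A_i$. Let $\phi_j$ be the piecewise linear partition of unity on a finite symmetric grid of the line. Given $w\in\mathcal W$, put $w_i=\sum_jw_{ij}\phi_j$, where

$$w_{ij}=\frac{E[w\,1_{A_i}(\mathbf x)\phi_j(e)]}{K(A_i)\,E\phi_j(e)},$$

and $w_{ij}=\bar w$ if the denominator vanishes. This preserves (8) and $\bar w$.

With $Z=t'\mathbf x$, the quantity $E[wZ\psi]$ becomes $E[w\tilde Z\tilde\psi]$. Here $\tilde Z$ is the average of $Z$ over each box, and $\tilde\psi=\sum_j\phi_jE(\phi_j\psi)/E\phi_j$. Both averaging operators are $L^2$ contractions. As the grids become fine and wide, they converge to the identity on continuous functions of compact support, and hence on $L^2$. So $E[w\tilde Z\tilde\psi]\to E[wZ\psi]$.

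Now let $U$ be the union of the unbounded boxes. Replace $w_i$ by $\bar w$ on $U$, and on the other boxes by the convex combination

$$(1-K(U))\,w_i+\sum_{A_l\subset U}K(A_l)\,w_l.$$

This again preserves (8). Its effect on the numerator of (9) vanishes as $K(U)\to0$. ∎

Proof of theorem 4:

**1.** Write $Z=t'\mathbf x$. Among all couplings of $\mathbf x$ and $e$, the expectation of $Z\psi$ is largest when $Z$ and $\psi$ are comonotone. Hence $N_0$ is at most the stated integral. Conversely, averaging the optimal coupling as in the first step of Lemma 2 gives a coupling with bounded density and nearly the same value. A small multiple of that density belongs to $\mathcal W$. This proves the formula for $N_0$.

Let $c$ be a median of $Z$. Since $E[w\psi]=0$ and $\psi$ is odd,

$$2E[wZ\psi]=E[(w(\mathbf x,e)-w(\mathbf x,-e))(Z-c)\psi]\le E|Z-c|\,E|\psi|.$$

Equality holds for $w=(1+\sigma\operatorname{sign}\psi)/2$. Here $\sigma=\operatorname{sign}(Z-c)$, with its value on $\{Z=c\}$ chosen in $[-1,1]$ so that $E\sigma=0$. This proves the formula for $N_1$.

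Finally, $N_\lambda$ is a supremum of linear functions. It is even, by the reflection $e\mapsto-e$, and it is nonincreasing in $\lambda$. Since $N_0$ is finite and $N_1(t)>0$ for $t\ne0$, it is a norm.

**2.** *Upper bound.* Work along a sequence of values $(\epsilon,\delta,s)$. Let $F\in\mathcal Q_\delta(P)$, and let $b\in\Theta_s(F)$ have witness $Q$. Then

$$Q(C)\le P(C)+2\epsilon+s,\qquad C\in\mathcal C. \tag{10}$$

Thus $b$ belongs to the set (2) for $P$ with no contamination and tolerance $2\epsilon+s$. Since $\Sigma$ is nonsingular, $H_v(0,0)<1$ for all $v\ne0$. Theorem 2, applied to each coordinate, shows that $b$ stays bounded. By Lemma 1, any limit point $b_0$ has $P\in\mathcal P_{b_0}$. This forces $b_0'\mathbf x$ to be constant, so $b_0=0$. Hence $b\to0$.

Fix a simple $w$, and put $r=y-b'\mathbf x$ and $w^b=w(\mathbf x,r)$. The sets $\{w^b>c\}$ are disjoint unions of a bounded number of members of $\mathcal C$. Integrating (2) over $c$ gives

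$$(1-\epsilon)E_Qw^b\le E_Fw^b+O(s). \tag{11}$$

The same reasoning, applied to (10) for a function and for one minus that function, gives

$$Q(\mathbf x\in A_i)-K(A_i)=O(\epsilon),\qquad E_Qw_i(r)-\bar w=O(\epsilon+\|b\|).$$

Under $Q$ the variables $\mathbf x$ and $r$ are independent, and $\sum_iK(A_i)w_i\equiv\bar w$. Therefore

$$E_Qw^b-\bar w=\sum_i\big(Q(\mathbf x\in A_i)-K(A_i)\big)\big(E_Qw_i(r)-\bar w\big)=o(\epsilon). \tag{12}$$

So the unknown carrier and error distributions of the witness have no first-order effect. On the other hand, (7) gives

$$E_Pw^b=\bar w-E[w\,b'\mathbf x\,\psi]+o(\|b\|). \tag{13}$$

Relations (11)–(13) imply $E[w\,b'\mathbf x\,\psi]\le O(\epsilon)+o(\|b\|)$. If $\|b\|/\epsilon\to\infty$ and $b/\|b\|\to v$ along a subsequence, a simple $w$ with $E[w\,v'\mathbf x\,\psi]>0$ gives a contradiction. Hence $b=O(\epsilon)$.

Now take $b_1,b_2\in\Theta_s(F)$ and a subsequence along which $(b_1-b_2)/(2\epsilon)\to t$. For simple $w$ we have, at every point,

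$$w(\mathbf x,\,y-b_1'\mathbf x)+w(\mathbf x,\,b_2'\mathbf x-y)\le1+O(\epsilon). \tag{14}$$

On the bounded boxes this follows from (8) and the Lipschitz property of the $w_i$. On the other boxes the left side equals $2\bar w$.

Add (11) for $b_1$ and $w$ to (11) for $b_2$ and the reflected weight $w(\mathbf x,-r)$. Use (12) for the witnesses, (13) for the good part of $F$, and (14) for its contamination. We obtain

$$2(1-\epsilon)\bar w\le(1-\delta)\big(2\bar w-2\epsilon E[w\,t'\mathbf x\,\psi]\big)+\delta+o(\epsilon).$$

In the limit, $2E[w\,t'\mathbf x\,\psi]\le2\bar w+\lambda(1-2\bar w)$. By Lemma 2, $N_\lambda(t)\le1$. This proves $\limsup L_s/(2\epsilon)\le M_\lambda$.

*Lower bound for $\lambda>0$.* Fix $t$ with $N_\lambda(t)<1$, and let $Z=t'\mathbf x$. It suffices to find, for small $\epsilon$, some $F\in\mathcal Q_\delta(P)$ with $\pm\epsilon t\in\Theta_0(F)$.

For bounded functions $u_1(\mathbf x)$ and $u_2(e)$ of mean zero, put

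$$S(\mathbf x,e)=Z\psi(e)+u_1(\mathbf x)+u_2(e)-1,\qquad\Lambda=E[2wS-\lambda(1-2w)].$$

Let $w$ range over the nonnegative functions that satisfy only the first condition in (8). They form a convex, weakly compact subset of $L^2(P)$. Pointwise maximization gives

$$\max_w\Lambda=E\max\{S(\mathbf x,e),\,S(\mathbf x,-e),\,-\lambda\}. \tag{15}$$

For fixed $w\notin\mathcal W$, the infimum of $\Lambda$ over $(u_1,u_2)$ is $-\infty$. For $w\in\mathcal W$,

$$\Lambda=2E[wZ\psi]-2\bar w-\lambda(1-2\bar w)\le-\lambda(1-N_\lambda(t)).$$

The function $\Lambda$ is affine and continuous in each argument, both domains are convex, and one is compact. By the minimax theorem (Sion, 1958), the supremum and the infimum can be exchanged. So some pair $(u_1,u_2)$ makes (15) negative.

Let $Q_+\in\mathcal P_{\epsilon t}$ have density

$$(1+\epsilon u_1(\mathbf x))\,(1+\epsilon u_2(y-\epsilon Z))\,g(y-\epsilon Z)$$

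with respect to $K(d\mathbf x)\,dy$. Let $Q_-\in\mathcal P_{-\epsilon t}$ be its image under $y\mapsto-y$. By (7) and continuity of translation, the density of $(1-\epsilon)Q_\pm$ is $g(y)(1+\epsilon S(\mathbf x,\pm y))$, up to $o(\epsilon)$ in $L^1$.

The maximum of $(1-\epsilon)Q_+$, $(1-\epsilon)Q_-$ and $(1-\delta)P$ thus has mass $1+\epsilon\max_w\Lambda+o(\epsilon)$. This is eventually below one, and (∗) applies.

*Lower bound for $\lambda=0$.* Now $\delta$ may vanish, so an approximation in $L^1$ is not enough. We will show that $N_0(t)<1$ implies $\epsilon t\in\Theta_0(P)$ for small $\epsilon$. The same then holds for $-t$.

Write $u^*(x)=\sup_z(xz-u(z))$. Kantorovich duality for laws with finite second moments (Villani, 2003, Chapter 2) provides a lower semicontinuous convex function $u_0:\mathbb R\to(-\infty,\infty]$ with

$$Eu_0(Z)+Eu_0^*(\psi)=N_0(t).$$

Add $2\eta z^2$ and a constant to $u_0$. For small $\eta>0$ this gives a function $u$ with

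$$u(z)\ge\eta z^2,\qquad Eu(Z)+Eu^*(\psi)<1. \tag{16}$$

Let $T=\{z:\epsilon z^2\le1,\ u(z)<\infty\}$, and define

$$f(z)=\frac{1_T(z)}{1+\epsilon u(z)},\qquad h(r)=\inf_{z\in T}\,(1+\epsilon u(z))\,g(r+\epsilon z).$$

The function $h$ is upper semicontinuous, hence measurable. Under $P$, the pair $(\mathbf x,\,y-\epsilon Z)$ has law $K(d\mathbf x)\,g(r+\epsilon Z)\,dr$. This law dominates the product measure $f(Z)K(d\mathbf x)\,h(r)\,dr$. It remains to show that the product has mass at least $1-\epsilon$, for then its normalization is a witness for $\epsilon t$.

Since $EZ^2<\infty$,

$$Ef(Z)\ge1-\epsilon Eu(Z)-o(\epsilon). \tag{17}$$

To treat $h$, let $M(r)=\sup_{x\ne0}|\sqrt{g(r+x)}-\sqrt{g(r)}|/|x|$. This is bounded by the Hardy–Littlewood maximal function of $(\sqrt g)'$, so $M\in L^2$. Use $(A+B)^2\le(1+c)A^2+(1+1/c)B^2$ with $c=\epsilon\eta z^2$. For nonzero $z\in T$,

$$g(r)\le\big(\sqrt{g(r+\epsilon z)}+\epsilon|z|M(r)\big)^2\le(1+\epsilon u(z))\,g(r+\epsilon z)+\epsilon(1+1/\eta)M(r)^2.$$

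The resulting inequality is trivial for $z=0$. Hence $(g-h)/\epsilon$ is bounded above by the integrable function $(1+1/\eta)M^2$.

At a point $r$ where $g$ is positive and differentiable, we have, uniformly in $z\in T$,

$$\frac{g(r)-(1+\epsilon u(z))\,g(r+\epsilon z)}{\epsilon}=g(r)\big[(\psi(r)+o(1))z-(1+o(1))u(z)\big],$$

because $|\epsilon z|\le\sqrt\epsilon$. By (16), the bracket is arbitrarily negative where $u(z)$ is large, and $z$ is bounded where $u(z)$ is bounded. So $\limsup(g-h)/\epsilon\le g\,u^*(\psi)$ at $r$. Where $g=0$ we have $g-h\le0$. Fatou's lemma now yields

$$\int h\ge1-\epsilon Eu^*(\psi)-o(\epsilon). \tag{18}$$

By (16)–(18), the product measure has mass above $1-\epsilon$ for small $\epsilon$. ∎

We draw three conclusions, all under (R).

**Clean data.** By the Cauchy–Schwarz inequality, $N_0(t)^2\le\mathcal I\,t'\Sigma t$. Hence

$$M_0\ge\sqrt{a'\Sigma^{-1}a/\mathcal I},$$

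with equality for normal carriers and errors. To first order, the half-length of a valid interval on clean data is thus at least $\epsilon\sqrt n$ efficient standard errors. It cannot be comparable to the classical half-length when $\epsilon\sqrt n$ is large. Moreover, for small $\epsilon$ the set $\Theta_0(P)$ has more than one point. So in this model the bias is not identified even at clean data, in agreement with the conjecture of the 1998 report.

**Bias bounds.** Let $N_1(t)<1$. By (7), the total variation distance between $P$ and the model $y=2\epsilon(t'\mathbf x-\operatorname{med}t'\mathbf x)+e$ is $\epsilon N_1(t)+o(\epsilon)$. For small $\epsilon$ their neighborhoods therefore intersect. It follows that every estimate of $a'\beta$ has maximum bias at least $(1-o(1))\,\epsilon M_1$, even if $K$ is known and $g$ is known up to location.

An interval that includes the bias bound has at least this half-length on every sample. Our interval needs $\epsilon M_1$ only in the worst case, and $\epsilon M_0$ on clean data. Some values for $p=1$ and $a=1$ follow.

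| Carrier | Error | $M_0$ (clean) | $M_1$ (worst case) |
|---|---|---|---|
| $N(0,1)$ | $N(0,1)$ | $1$ | $\pi/2$ |
| $N(0,1)$ | standard logistic | $\sqrt\pi$ | $\sqrt{2\pi}$ |
| uniform on $(-1,1)$ | standard logistic | $3$ | $4$ |
| $N(0,1)$ | standard Laplace | $\sqrt{\pi/2}$ | $\sqrt{\pi/2}$ |

**Symmetric errors.** Suppose the carriers are symmetric about zero. By convexity, $u_1$, $u_2$ and $u$ can be averaged with their reflections without increasing (15) or the sum in (16). The witnesses constructed above then have symmetric errors. For such carriers, the lower bound in Theorem 4 also applies to intervals that are valid only for symmetric errors.

### 5.5 Challenges

The following questions remain open.

a) The definition of $\hat I_n$ involves a search over product distributions. We do not know whether its properties can be obtained at a cost comparable to that of the robust bootstrap.

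b) The construction in part 1 of Theorem 2 uses multimodal errors. For discrete carriers, assuming symmetric or unimodal errors may raise the threshold (3).

c) Theorem 4 describes $\hat I_n$ only when $\epsilon\sqrt n\to\infty$. When $\epsilon$ is of order $n^{-1/2}$, sampling error contributes to the leading term, and we have not found the optimal constant.
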